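# Separation thresholds for label consistency in varying-coefficient mixtures of experts: the cost of a shifting composition

Claude

*Autonomous unpublished manuscript*

## Abstract

To attribute a changing association to one latent subpopulation, a varying-coefficient mixture of experts must follow that subpopulation along the index. We ask how close the $C$ experts may come before this is impossible. Their coefficient vectors are assumed to have dimension at least two, to be Hölder of order $s\ge1$, to start well separated, and to remain $\Delta$ apart. With a static gate, labels cannot be recovered from $n$ observations when $\Delta=o\{(\log n/n)^{s/(2Cs+1)}\}$. With a varying gate and $C\ge3$, they cannot be recovered when $\Delta=o\{n^{-s/((4C-6)s+1)}\}$, a polynomially larger gap once $C\ge4$. Both are minimax bounds, and they hold for Gaussian, Poisson, binomial and negative-binomial experts. For Gaussian experts with known variance, and a known design in which the index, gating covariates and expert covariates are independent, we give an estimator that attains the first bound for all $C$ and $s$. It attains the second, up to a logarithmic factor, when $s=1$ or $C\ge6$.

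**Key words:** Chebyshev polynomials; label switching; minimax lower bound; mixture of experts; moment matching; varying-coefficient models.

## 1. Introduction

Developmental studies often conclude that an association is absent in a cell population at one stage and present in the same population later. When the populations are latent and each cell is measured once, the word "same" is itself an inference. Components seen early must be linked to components seen late, possibly through a period in which they are very similar.

Zhao, Greenwood and Zhang (2026) proposed the varying-coefficient mixture-of-experts (VCMoE) model for such studies. Both its gate and its experts depend smoothly on the index, so that changes in composition can be separated from changes within a subpopulation. They link the components by a label-consistent EM algorithm and test whether individual coefficients are constant. Their theory concerns a fixed parameter with nonsingular information. The question we address is how far any such guarantee can extend as the experts approach one another, and whether a varying gate changes the answer.

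Work on nonparametric mixtures of regressions treats the linking problem qualitatively. Huang, Li and Wang (2013) obtain identifiability from transversality. Aragam and Yang (2023) obtain uniform consistency from a point of separation and distinct constant weights, and show that it can fail without such conditions.

Quantitative results concern other targets. For a single mixture, the minimax rate for the mixing measure is $n^{-1/(4C-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). Liu and Ammari (2022) derive resolution limits for point sources that move at constant velocities. The closest recent result is that of Nguyen, Le, Rinaldo and Ho (2026). For parametric analytic experts with $L^1$ separation $\Delta$, they bound the error under one global matching by $O_p\{\Delta^{-(2C-2)}(\log n/n)^{1/2}\}$, and they leave lower bounds open. To our knowledge, the separation needed to link $C$ nonparametric experts has not been determined.

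In this article, we make three contributions.

1. For $C\ge3$, we construct two loops of $C$-point distributions in the plane that share their moments up to degree $2C-4$ throughout. One loop exchanges two atoms and the other exchanges none.
2. For exponential-family experts with at least two coefficients, we derive lower bounds on the separation needed for label consistency. Below them, one cannot even test whether some expert is constant.
3. For Gaussian experts with known variance and a known independent design, we show that the exponents are optimal. This is proved for all $C$ and $s$ with a static gate. With a varying gate it is proved when $s=1$, $C=2$ or $C\ge6$.

Section 2 specifies the model. Section 3 gives the construction and the lower bounds, Section 4 gives the estimator, and Section 5 discusses limitations. All proofs are in the Supplementary Material, which follows the Discussion.

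## 2. Varying-coefficient mixture of experts model

We observe $n$ independent copies of $(U,X,Z,Y)$. Given the index $U=u$, gating covariates $X=x$ and expert covariates $Z=z\in\mathbb R^d$, the response has density

$$
\sum_{c=1}^C\pi_c\{x;\beta(u)\}\,\phi\{y\mid z^\top\alpha_c(u)\},\qquad
\pi_c(x;\beta)=\frac{\exp(x^\top\beta_c)}{\sum_{c'}\exp(x^\top\beta_{c'})}.
$$

This is the VCMoE model with a softmax gate and a fixed dispersion. The number $C\ge2$, the family $\phi$ and the law of $(U,X,Z)$ are known. We use the following regularity conditions.

**(RC 1)** $U$ is uniform on $[0,1]$, $X$ and $Z$ are bounded, the first coordinate of $X$ is 1, and $d\ge2$.

**(RC 2)** $\phi(y\mid\eta)=\exp\{y\,a(\eta)-b(\eta)\}$ with respect to a fixed measure, where $a$ is a $C^\infty$ map from $\mathbb R$ into the interior of the natural parameter space.

**(RC 3)** $\phi(\cdot\mid\eta)$ is the $N(\eta,1)$ density, $U$, $X$ and $Z$ are independent, and no nonzero homogeneous polynomial vanishes on the support of $Z$.

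Condition (RC 2) covers the four families in the abstract with their usual links. Condition (RC 3) is used only for upper bounds. Its last part holds if $Z$ consists of an intercept and a vector with a density.

Fix $s\ge1$ and put $\bar s=\lceil s\rceil-1$. A function lies in $\mathcal H(s,L)$ if its derivatives of orders $0,\dots,\bar s$ are bounded by $L$ and the last is $(s-\bar s)$-Hölder with constant $L$. Let $\Theta(\Delta)$ contain all $\theta=(\alpha,\beta)$ whose coordinates lie in $\mathcal H(s,L)$ and which satisfy, for $c\ne c'$,

$$
|\alpha_c(0)-\alpha_{c'}(0)|\ge1,\qquad \inf_u|\alpha_c(u)-\alpha_{c'}(u)|\ge\Delta .
$$

Let $\Theta_0(\Delta)$ be the static-gating subclass, in which $\beta$ is constant. The experts never meet, so continuity defines their labels unambiguously. If $d$ were 1 they would keep their order, which is why we assume $d\ge2$.

We allow one permutation for the whole index range:

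$$
\mathcal L(\hat\alpha,\alpha)=\min_\sigma\max_c\sup_u|\hat\alpha_{\sigma(c)}(u)-\alpha_c(u)|.
$$

An estimator is *label-consistent* over a sequence of classes if $\mathcal L(\hat\alpha,\alpha)\to0$ in probability, uniformly over the classes. Throughout, $\Delta=\Delta_n\to0$ and

$$h=\Delta^{1/s}.$$

Thus $h$ is the shortest index interval, up to constants, on which smoothness allows a bump of height $\Delta$.

## 3. Lower bounds

### 3.1. Exchanging labels without changing moments

Suppose that all experts lie within $O(\Delta)$ of each other. Two mixing distributions whose moments agree below degree $m$ then give a divergence $O(\Delta^{2m})$ per observation. This is the standard device of Heinrich and Kahn (2018) and Wu and Yang (2020). Here the moments must agree along entire paths that permute the atoms differently.

Rotating a regular $C$-gon by one step achieves $m=C$. If the two paths may carry different weights, more is possible.

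**Proposition 1.** *Let $C\ge3$. There are two $C^\infty$ paths $G^t,H^t$, $t\in[0,1]$, of probability measures on $\mathbb R^2$, constant near both ends, each with $C$ distinct labelled atoms and fixed positive weights, such that:*

1. *$G^t$ and $H^t$ have the same moments up to total degree $2C-4$ for every $t$;*
2. *the measures $G^0=G^1$ and $H^0=H^1$ lie on the first axis and have the same moments up to degree $2C-2$;*
3. *every atom of $H$ returns to its starting point, whereas two atoms of $G$ are exchanged.*

A varying gate lets us use these paths. The weights cannot change quickly, but they can drift slowly from those of $H^0$ to those of $G^0$ while $2C-2$ moments stay fixed. The exchange then takes place in an interval of length $h$, and the weights drift back.

### 3.2. Consequences for estimation and testing

Consider the hypotheses

$$
H_0:\ \text{some }\alpha_c(\cdot)\text{ is constant},\qquad
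H_a:\ |\alpha_c(1)-\alpha_c(0)|\ge1\text{ for every }c .
$$

**Theorem 1.** *Assume (RC 1) and (RC 2), and let $L\ge L_0(C,s)$. Consider either*

*(a) the class $\Theta_0(\Delta)$, with $C\ge2$ and $\Delta=o\{(\log n/n)^{s/(2Cs+1)}\}$; or*

*(b) the class $\Theta(\Delta)$, with $C\ge3$ and $\Delta=o\{n^{-s/((4C-6)s+1)}\}$.*

*For every test of $H_0$ against $H_a$, the two maximal error probabilities over the class sum to at least $1-o(1)$. For every estimator, $\sup_\theta P_\theta\{\mathcal L(\hat\alpha,\alpha)\ge1/4\}\ge1/2-o(1)$.*

The bounds persist in every larger model, including those with unknown varying dispersions. In particular, part (a) applies to $\Theta(\Delta)$.

## 4. Estimation

### 4.1. Local moment estimator

Assume (RC 1) and (RC 3). Put $w_c(u)=E\pi_c\{X;\beta(u)\}$ and $G_u=\sum_cw_c(u)\delta_{\alpha_c(u)}$. For an interval $J$ and a multi-index $\gamma$, define

$$
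\mu_{\theta,\gamma}(J)=\int_J\sum_cw_c(u)\,\alpha_c(u)^\gamma\,du .
$$

The Hermite polynomials satisfy $E\{\mathrm{He}_j(Y)\mid U,Z\}=\sum_cw_c(U)\{Z^\top\alpha_c(U)\}^j$. The monomials of a given degree are linearly independent in $L^2(P_Z)$. Hence there are polynomials $b_\gamma$ with $E\{b_\gamma(Z)(Z^\top a)^{|\gamma|}\}=a^\gamma$ for all $a\in\mathbb R^d$. It follows that

$$
\hat\mu_\gamma(J)=\frac1n\sum_{i=1}^n b_\gamma(Z_i)\,\mathrm{He}_{|\gamma|}(Y_i)\,1\{U_i\in J\}
$$

is unbiased for $\mu_{\theta,\gamma}(J)$. Write

$$
\|\mu\|_h=\max_{|\gamma|\le2C-1}\ \sup_{|J|\le h}|\mu_\gamma(J)| .
$$

Let $\hat\theta$ minimize $\|\hat\mu-\mu_\theta\|_h$, to within $1/n$, over a countable dense subset of the class. This combines the moment projection of Wu and Yang (2020) with residual checks over intervals, as in Davies and Kovac (2001).

### 4.2. Asymptotic properties

We consider three cases, each with its own value of $m$:

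- **(A)** the class $\Theta_0(\Delta)$, with $m=C$;
- **(B)** the class $\Theta(\Delta)$, with $C=2$ and $m=2$;
- **(C)** the class $\Theta(\Delta)$, with $m=2C-3$, where either $C\ge6$, or $C\ge3$ and $s=1$.

The main step is deterministic.

**Proposition 2.** *Assume (RC 1). In each of the three cases, let $\theta,\tilde\theta$ be sequences in the class with $\|\mu_\theta-\mu_{\tilde\theta}\|_h=o(h\Delta^m)$. Then $\mathcal L(\tilde\alpha,\alpha)\to0$.*

**Theorem 2.** *Assume (RC 1) and (RC 3). In each of the three cases, $\hat\theta$ is label-consistent if $n\Delta^{2m+1/s}/\log n\to\infty$.*

Since $\mathcal H(s,L)\subset\mathcal H(1,L)$, the estimator for $s=1$ also applies to smoother classes. Table 1 combines the two theorems.

**Table 1.** Exponent $\xi$ in the sample size $n\approx\Delta^{-\xi}$ needed for label consistency, under (RC 1), (RC 3) and $L\ge L_0$.

| Gate | Range | $\xi$ | Factor $\log n$ |
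|---|---|---|---|
| Static | $C\ge2$, $s\ge1$ | $2C+1/s$ | necessary and sufficient |
| Varying | $C=2$, $s\ge1$ | $4+1/s$ | necessary and sufficient |
| Varying | $C\ge6$, $s\ge1$; or $C\ge3$, $s=1$ | $4C-6+1/s$ | sufficient |
| Varying | $3\le C\le5$, $s>1$ | between $4C-6+1/s$ and $4C-5$ | sufficient at $4C-5$ |

## 5. Discussion

For $C\ge4$, allowing the composition to shift multiplies the required sample size by at least $\Delta^{-(2C-6)}$, up to a logarithm. For $C=2$ it does not change the order. With $s=2$, essentially the smoothness assumed by Zhao et al., the critical gap for two experts is $(\log n/n)^{2/9}$ under either gate. For six experts it is $n^{-2/25}$ with a static gate and $n^{-2/37}$ with a varying one, up to logarithms. A two-component theory cannot reveal this difference.

Every exponent in Table 1 is smaller than $4C-2$. Labels can therefore be carried through gaps far below $n^{-1/(4C-2)}$, where the experts need not be resolvable even from $n$ observations at a single index value.

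Several limitations remain. We have not closed the gap in the last row of Table 1, or decided whether the logarithm is needed for a varying gate with $C\ge4$. The upper bounds do not cover unknown dispersions or covariates shared by the gate and the experts. We make no claim that the estimator can be computed efficiently, or that EM attains the thresholds. Finally, the lower bounds are worst-case statements, and they do not contradict fixed-parameter asymptotics or any particular data analysis.

## Supplementary material

Constants $K$, and those implicit in $\lesssim$, depend only on $C$, $s$, $L$, $\phi$ and the design. We take $\Delta$ sufficiently small.

### S1. Proof of Proposition 1

Identify $\mathbb R^2$ with $\mathbb C$ and put $k=C-1\ge2$. Define monic Chebyshev polynomials by

$$
A_j(2\cos\omega)=\frac{\sin\{(j+\frac12)\omega\}}{\sin(\omega/2)},\qquad
B_j(2\cos\omega)=\frac{\cos\{(j+\frac12)\omega\}}{\cos(\omega/2)} .
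$$

Both sequences satisfy $P_{j+1}(z)=zP_j(z)-P_{j-1}(z)$. Also $A_j(2)=2j+1$ and $B_j(z)=(-1)^jA_j(-z)$. For $0\le\tau\le1$ and real $b$ with $|b|<(2k+1)/(2k-1)$, set

$$
A=(z-b)A_{k-1}-\tau A_{k-2}=A_k-bA_{k-1}+(1-\tau)A_{k-2},
$$

and define $B$ from the $B_j$ in the same way.

For $\tau>0$, both are characteristic polynomials of Jacobi matrices, that is, symmetric tridiagonal matrices with positive off-diagonal entries. Their zeros are therefore real and simple. For $\tau=0$, their zeros are $b$ and those of $A_{k-1}$ or $B_{k-1}$, respectively. The bound on $|b|$ gives $A(2)\ne0$ and $B(-2)\ne0$.

Let $G_{b,\tau}$ and $H_{b,\tau}$ be the uniform distributions on the zeros, counted with multiplicity, of $(z-2)A^2$ and $(z+2)B^2$. Each has one atom of weight $1/(2C-1)$ and $C-1$ atoms of weight $2/(2C-1)$. At $z=2\cos\omega$,

$$
(z+2)B^2-(z-2)A^2=4\,\bigl|1-be^{-i\omega}+(1-\tau)e^{-2i\omega}\bigr|^2 .
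$$

The right side is a polynomial in $z$ of degree at most 2, and it is constant at $(b,\tau)=(0,1)$. The two polynomials on the left are monic of degree $2C-1$. By Newton's identities, $G_{b,\tau}$ and $H_{b,\tau}$ share their moments up to degree $2C-4$, and up to degree $2C-2$ at $(0,1)$.

The polynomial $A_{k-1}$ has a zero $\zeta\in[-1,1]$, namely $2\cos\{2\pi j/(2k-1)\}$ with $j=\lfloor(2k-1)/3\rfloor$. It is not a zero of $B_{k-1}$, because $(z+2)B_{k-1}^2-(z-2)A_{k-1}^2=4$. Choose $\varepsilon>0$ so that $[\zeta-\varepsilon,\zeta+\varepsilon]$ lies in the permitted range of $b$ and contains no other zero of $A_{k-1}B_{k-1}$. The loop has three legs.

1. Move $(b,\tau)$ linearly from $(0,1)$ to $(\zeta-\varepsilon,0)$.
2. Both measures now have an atom of the same weight at $\zeta-\varepsilon$. Move it, in both, along the upper semicircle to $\zeta+\varepsilon$.
3. Move $(b,\tau)$ linearly from $(\zeta+\varepsilon,0)$ to $(0,1)$.

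The second leg does not change $G-H$, so all mixed moments up to degree $2C-4$ agree throughout. The atoms of each measure stay distinct and depend smoothly on the parameters.

On the first and third legs the atoms are real and keep their ranks. On the second, the moving atom passes exactly one atom of $G$, which has the same weight, and none of $H$. This proves the third assertion. Reparametrizing each leg to be constant near its ends makes the paths $C^\infty$. ∎

### S2. Proof of Theorem 1

**A divergence bound.** Suppose that two mixing measures on a ball of radius $O(\Delta)$ about 0 share their moments below degree $r$. Then, uniformly over bounded $z$, the two conditional densities of $Y$ satisfy

$$
\chi^2\lesssim\Delta^{2r}.\tag{1}
$$

Indeed, for $|\eta|\lesssim\Delta$, (RC 2) gives

$$
\phi(y\mid\eta)\ge\phi(y\mid0)e^{-K\Delta(1+|y|)},\qquad
|\partial_\eta^r\phi(y\mid\eta)|\lesssim(1+|y|)^r\phi(y\mid0)e^{K\Delta(1+|y|)} .
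$$

In the difference of the mixture densities, the Taylor terms of degree below $r$ cancel. Then (1) follows because $\phi(\cdot\mid0)$ has an exponential moment.

**Templates.** A template is a smooth path of positive weights $w_c(u)$ and points $a_c(u)\in\mathbb R^2\subset\mathbb R^d$. We construct null and alternative templates with the following properties.

- Within each template, the points are at least 1 apart and have norm at most $K_0=K_0(C)$.
- All templates are constant on $[0,1/4]$ and on $[3/4,1]$, and there they all define the same measure.
- Under the null, $a_{c_0}\equiv0$ for some $c_0$. Under an alternative, the atom that ends at 0 does not start at 0.

Fix a smooth $\psi\ge0$ that vanishes on $[1/4,3/4]$, with $\psi(0)=1$ and $\psi(1)=2K_0+1$. Put

$$
\alpha_c=(\Delta+\psi)a_c,\qquad \beta_c=(\log w_c,0,\dots,0).
$$

The separation conditions hold, and the null satisfies $H_0$. Under an alternative, all experts start within $2K_0$ of the origin. One moves from norm at least 1 to the origin, and the others end at norm at least $2K_0+1$. So $H_a$ holds.

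In both constructions below, the $j$th derivatives of $a_c$ are $O(h^{-j})$ and those of $\log w_c$ are $O(1)$. As $\Delta=h^s$, all coordinates lie in $\mathcal H(s,L_0)$ for some $L_0(C,s)$.

**Part (a).** Take equal weights and $a_c(u)=K[e^{2\pi i\{c+\varphi(u)\}/C}-1]$. Under the null, $\varphi\equiv0$. Choose $N=\lfloor1/(2h)\rfloor$ nonoverlapping intervals of length $h$ in $[1/4,3/4]$. Under the $j$th alternative, $\varphi$ rises smoothly from 0 to 1 in the $j$th interval.

For a centred regular $C$-gon, the mean of $\zeta^p\bar\zeta^q$ vanishes unless $C$ divides $p-q$. Rotation therefore preserves all moments below degree $C$.

The likelihood ratios of different alternatives are uncorrelated under the null, since their one-observation factors differ from 1 on disjoint events. By (1), the uniform mixture of the alternatives has $\chi^2$-divergence at most

$$N^{-1}\exp(Knh\Delta^{2C})$$

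from the null. This tends to 0, because $nh\Delta^{2C}=o(\log n)$ and $N$ exceeds a positive power of $n$.

**Part (b).** We use a classical correspondence (Gautschi, 2004). Taking the spectral measure at the first coordinate vector is a bijection from $C\times C$ Jacobi matrices to probability measures on $\mathbb R$ with exactly $C$ atoms. The moments up to degree $2C-2$ determine, and are determined by, the entries other than the last diagonal one.

Interpolating that entry gives a smooth path from $H^0$ to $G^0$. It has distinct atoms, positive weights and constant moments up to degree $2C-2$. Parametrize it to be constant near its ends.

The null template follows the loop $H^t$ on $[1/2,1/2+h]$ and rests at $H^0$ otherwise. The alternative moves from $H^0$ to $G^0$ on $[1/4,3/8]$, follows $G^t$ on $[1/2,1/2+h]$, returns to $H^0$ on $[5/8,3/4]$, and rests otherwise. Ranks are preserved on the two slow legs, so two labels end up exchanged.

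Let $c_0$ be one of them. Subtract the null position of atom $c_0$ from both templates, and multiply by a constant. This preserves the moment identities and gives the required properties. By (1), the Kullback–Leibler divergence between the two samples is

$$
\lesssim n(\Delta^{4C-2}+h\Delta^{4C-6})\lesssim n\Delta^{4C-6+1/s}\to0 .
$$

In both parts the total variation distance tends to 0, which proves the testing claim. Finally, $\mathcal L$ satisfies the triangle inequality and is at least $1/2$ between $H_0$ and $H_a$. Applying the testing bound to the test that rejects when $\hat\alpha$ is at least $1/4$ from the null gives the estimation claim. ∎

### S3. Proof of Theorem 2 from Proposition 2

The assumption implies $h\ge n^{-1/5}$ for large $n$. The variables $b_\gamma(Z)\mathrm{He}_{|\gamma|}(Y)$ have bounded second moments given $U$. They exceed $K(\log n)^C$ in absolute value with probability at most $n^{-3}$.

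Truncate them at this level, which changes their means by $O(n^{-3/2})$. Apply Bernstein's inequality to the $O(n^2)$ intervals of length at most $h$ with endpoints in $n^{-1}\mathbb Z$. With probability tending to one, each grid cell contains $O(\log n)$ observations, so rounding the endpoints costs $O\{(\log n)^{C+1}/n\}$. Hence, uniformly in $\theta$,

$$
\|\mu_{\hat\theta}-\mu_\theta\|_h\le2\|\hat\mu-\mu_\theta\|_h+1/n=O_p\{(h\log n/n)^{1/2}\}=o_p(h\Delta^m).
$$

Proposition 2 holds for arbitrary sequences, so it gives uniform consistency. ∎

### S4. Test polynomials

Sections S4–S7 prove Proposition 2. The weights satisfy $w_c\ge w_0\gtrsim1$ and lie in $\mathcal H(s,K)$. Put $\nu_u=G_u-\tilde G_u$.

Call a family of polynomials $f_u$ of degree at most $2C-1$ *tame* on $J$ if its coefficients have supremum and total variation $O(1)$ there. Integration by parts gives, for tame $f$ and $|J|\le h$,

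$$
\int_J\nu_u(f_u)\,du=o(h\Delta^m).\tag{2}
$$

This bound, and each $o(\cdot)$ derived from it, is uniform in the interval. The family $f$ may depend on both parameters.

From now on, letters such as $x,y,z,p,q$ denote members of the $2C$ curves $\alpha_c,\tilde\alpha_c$, or their values. Put $\rho=1/100$. At a given index, two points are *twins* if they are less than $\rho\Delta$ apart. A point has at most one twin, which belongs to the other parameter. A point with no twin is *isolated*.

On an interval $I$, write $\|F\|=\sup_I|F|$ and $M_{xy}=\|x-y\|$. Call a nonzero vector-valued Lipschitz function $F$ *regular* on $I$ if some polynomial $P$ of degree at most $2\bar s$ satisfies

$$
\|F-P\|+|I|\,\|F'-P'\|\le\delta\|F\|,\tag{3}
$$

where $\delta=\delta(C,s)$ is fixed in the next proof.

**Lemma 1.** *Let $F_1,\dots,F_N$ be regular on $I$, with $N\le4C^2$. Then $\|F_l'\|\lesssim\|F_l\|/|I|$. Every subinterval of length at least $|I|/2$ contains a point $u_1$ with $|F_l(u_1)|\ge\kappa\|F_l\|$ for all $l$, where $\kappa=\kappa(C,s)\in(0,1]$. Consequently, for each fixed $\varepsilon>0$, there is an interval $J\subset I$ containing $u_1$, with $|J|\gtrsim|I|$, on which $|F_l-F_l(u_1)|\le\varepsilon|F_l(u_1)|$ for all $l$.*

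*Proof.* The derivative bound follows from Markov's polynomial inequality. Take $8C^2\bar s+1$ equally spaced points spanning the subinterval. By Lagrange interpolation, $\|P_l\|$ is at most $K=K(C,s)\ge1$ times the maximum of $|P_l|$ over any $2\bar s+1$ of them. So $|P_l|<\|P_l\|/K$ at no more than $2\bar s$ of the points, and some point is good for every $l$. Take $\delta=1/(4K)$ and $\kappa=1/(2K)$. ∎

For $F$ with coordinates in $\mathcal H(s,K)$, Taylor's theorem bounds the left side of (3) by $O(|I|^s)$. Thus $\|F'\|\lesssim(\|F\|+|I|^s)/|I|$. Multiplying Taylor polynomials bounds it by $O(R|I|^s)$ for an exterior product $F_1\wedge F_2$ of such functions, when $\|F_1\|,\|F_2\|,|I|^s\lesssim R$. Therefore, for a large enough $K$,

$$
F\text{ is regular if }\|F\|\ge K|I|^s;\qquad
F_1\wedge F_2\text{ is regular if }\|F_1\wedge F_2\|\ge KR|I|^s.\tag{4}
$$

Below, $\lambda>0$ is a constant small enough for (4) to apply wherever it is used.

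**Lemma 2.** *(i) If $x$ is isolated at $u$, then $\prod_{y\ne x}|x(u)-y(u)|=o(\Delta^m)$.*

*(ii) Let $x,p_1,q_1,p_2,q_2$ be distinct curves, let $\mathcal N$ be the other $2C-5$ curves, and put $W_i=(x-p_i)\wedge(q_i-p_i)$. If $W_i$, $q_i-p_i$ and $x-y$, $y\in\mathcal N$, are regular on $I$, and $|I|\le h$, then*

$$
|I|\,\frac{\|W_1\|\,\|W_2\|}{M_{p_1q_1}M_{p_2q_2}}\prod_{y\in\mathcal N}M_{xy}=o(h\Delta^m).
$$

*Proof.* For (i), all the differences $x-y$ are regular on an interval $I\ni u$ of length $\lambda h$. Take $u_1$ and $J$ from Lemma 1 with $\varepsilon=1/2$, and let $e_y$ be the unit vector along $(x-y)(u_1)$. The affine function

$$
a\mapsto\langle a-y(u),e_y\rangle\tag{5}
$$

vanishes at $y(u)$ and is $\gtrsim M_{xy}$ at $x(u)$, throughout $J$. The product of these functions is tame and vanishes at every curve except $x$. Apply (2).

For (ii), apply Lemma 1 to the listed functions and use (5) for $y\in\mathcal N$. Multiply by the two affine functions

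$$a\mapsto\langle(a-p_i)\wedge(q_i-p_i),E_i\rangle/M_{p_iq_i},$$

where $E_i$ is the unit vector along $W_i(u_1)$. These are tame by the derivative bound in Lemma 1. The $i$th vanishes at $p_i$ and $q_i$, and is $\gtrsim\|W_i\|/M_{p_iq_i}$ at $x$. Apply (2) again. ∎

### S5. Static gating and the two-component model

**Case (A).** We first match the weights. Both sets of experts are $1/2$-separated on a fixed interval $[0,u_*]$. By Lemma 2(i) and continuity, we may relabel so that $D_c=\alpha_c-\tilde\alpha_c=o(1)$ uniformly there.

There is $\kappa_0\gtrsim1$ such that any $4C^2$ vectors $v_l$ admit a unit vector $e$ with $|\langle v_l,e\rangle|\ge\kappa_0|v_l|$ for all $l$. Choose $e$ in this way for the vectors $\alpha_c(0)-\alpha_{c'}(0)$.

Take a function on $\mathbb R$, with derivatives up to order $2C$ of size $O(1)$, that equals 1 near $\langle\alpha_c(0),e\rangle$ and 0 near the other projections, on neighbourhoods of radius $\gtrsim1$. For $u\in[0,h]$, interpolate it at the $2C$ projected curves. By Newton's formula, the coefficients of the interpolant are Lipschitz in the nodes, even when nodes coincide. This gives a tame family with $\nu_u(f_u)=w_c-\tilde w_c$. The weights are constant, so (2) yields

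$$
w_c-\tilde w_c=o(\Delta^C).\tag{6}
$$

Let $g(u)=\min_{c\ne c'}|\alpha_c(u)-\alpha_{c'}(u)|$ and $\rho_1=\kappa_0/10$. Let $u_0\in[u_*,1]$ be maximal such that $\max_c|D_c|\le\rho_1g$ on $[0,u_0]$. We show that $\max_c|D_c|<\rho_1\Delta$ on this interval. This forces $u_0=1$ and proves the claim.

Otherwise, say $|D_1|\ge\rho_1\Delta$ somewhere in an interval $I\subset[0,u_0]$ of length $\lambda h$. Apply Lemma 1, with $\varepsilon=\rho_1$, to $D_1$ and all $\alpha_c-\alpha_{c'}$. Choose a new $e$ for their values at $u_1$. With independent uniform variables $t_c$ on $[0,1]$, put $\xi_c=\langle\tilde\alpha_c+t_cD_c,e\rangle$, and write $M_{cc'}=\|\alpha_c-\alpha_{c'}\|\ge\Delta$.

On $J$, the difference $\xi_c-\xi_{c'}$ has a fixed nonrandom sign and has size of order $M_{cc'}$. Its variation is $\lesssim M_{cc'}$, because $\|D_c\|,\|D_{c'}\|\le\rho_1M_{cc'}$. Define the tame family $f_u(a)=Q_u(\langle a,e\rangle)$ by $Q_u(0)=0$ and

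$$
Q_u'(t)=E\Bigl[\prod_{c\ge2}(t-\xi_c)\prod_{2\le c<c'}\frac{\xi_c-\xi_{c'}}{M_{cc'}}\Bigr].
$$

If $\xi_c^*$ is an independent copy of $\xi_c$, then

$$f_u(\alpha_c)-f_u(\tilde\alpha_c)=\langle D_c,e\rangle\,EQ_u'(\xi_c^*).$$

For $c\ge2$ this vanishes, because the Vandermonde product changes sign when $\xi_c$ and $\xi_c^*$ are exchanged. For $c=1$ it has a fixed sign and has size $\gtrsim\Delta^C$. With (6), this contradicts (2). ∎

**Case (B).** Put $g=(w_1w_2)^{1/2}(\alpha_1-\alpha_2)$, so that $G_u$ has covariance $gg^\top$ and $|g|\gtrsim\Delta$. Define $\tilde g$ likewise.

Suppose that $\langle g,\tilde g\rangle=0$ at some index. Then $F_\pm=g\pm\tilde g$ have size $\gtrsim\Delta$ there, and are regular on an interval of length $\lambda h$ containing it. Apply Lemma 1 with a small $\varepsilon$, and let $e_\pm$ be the unit vectors along $F_\pm(u_1)$. With $\bar a$ and $\bar b$ the means of $G_u$ and $\tilde G_u$, take $f_u(a)=\langle a-\bar a,e_-\rangle\langle a-\bar b,e_+\rangle$. Then

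$$
\nu_u(f_u)=e_-^\top(gg^\top-\tilde g\tilde g^\top)e_+=\tfrac12e_-^\top(F_-F_+^\top+F_+F_-^\top)e_+ .
$$

At $u_1$ this equals $\frac12|F_-||F_+|(1+\langle e_-,e_+\rangle^2)$. It is therefore $\gtrsim\Delta^2$ on $J$, contradicting (2). So we may relabel to have $\langle g,\tilde g\rangle>0$ everywhere.

Fix $\eta>0$ and an index. If the two experts of one parameter are at least $\eta$ apart, Lemma 2(i) places each within $o(1)$ of an expert of the other parameter. The sign condition forces the labels to agree. If both pairs have length below $\eta$, Lemma 2(i) shows that the pairs are within $\eta$ of each other. Hence $\mathcal L\le3\eta$ eventually. ∎

### S6. A geometric lemma

Let $S,\tilde S\subset\mathbb R^d$ each consist of $k\ge2$ points at mutual distances at least $\Delta$. We treat the $2k$ points as distinct objects even if two of them coincide. Angles between lines take values in $[0,\pi/2]$ and satisfy the triangle inequality.

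Call the configuration *paired* if no point is isolated. Call it *aligned* if there is a line $e$ making an angle less than $\pi/6$ with every chord of $S$ and every chord of $\tilde S$. In either case call it *orderly*. Its *canonical matching* sends each point to its twin in the first case, and matches equal ranks along $e$ in the second.

This matching is well defined. Two admissible lines make an angle below $\pi/3$, so with suitable orientations they induce the same orders. If the configuration is both paired and aligned, twins have equal ranks, since $2\rho<\cos(\pi/6)$.

Being orderly is an open condition. The canonical matching is therefore constant along a continuous path of orderly configurations. Deleting matched points leaves an orderly configuration with the restricted matching.

The *width* of a triangle is twice its area divided by its longest side. The next lemma is a quantitative relative of the Cayley–Bacharach principle that a small set imposes independent conditions on polynomials unless many of its points are collinear (Eisenbud, Green and Harris, 1996).

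**Lemma 3.** *Let $k\ge3$, and suppose that the configuration is not orderly. Then there are distinct points $x,p_1,q_1,p_2,q_2$, with $x$ isolated, such that both triangles $xp_iq_i$ have sides $\gtrsim\Delta$ and area $\gtrsim\Delta^2$. If $S$ and $\tilde S$ carry probability weights at least $w_0$ whose means are within $\Delta$, both triangles can be taken to have width $\gtrsim\Delta$.*

*Proof.* Scale to $\Delta=1$ and put $\vartheta=1/100$. Call a triangle *bent* if two of its sides have length at least $\rho$ and their lines make an angle at least $\vartheta$. Its width is then at least $\rho\sin(\vartheta)/2$, which also bounds its sides and area below. We may therefore assume:

(∗) No isolated point is the apex of two bent triangles with disjoint bases.

*Step 1: all but two points are nearly collinear.* Let $x$ be isolated. Join two of the other $2k-1\ge5$ points if they form a bent triangle with $x$. By (∗), the edges form a star or a triangle, so some vertex $o$ has degree at most one. Let $e$ be the line $xo$. Then $\angle(xq,e)<\vartheta$ for every $q\ne x$, with at most one exception.

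Since the configuration is not aligned, one of the sets, say $S$, has a chord $vp$ with $\angle(vp,e)\ge\pi/6$. Let $O$ consist of the other $2k-2\ge4$ points.

No edge lies within $O$. If $x\notin\{v,p\}$, one of $v,p$ is not exceptional, so $vp$ is an edge and (∗) applies. If instead $x=v$, say, then $p$ is exceptional and is joined to every point of $O$, and (∗) applies again.

It follows that every chord of $O$ of length at least $\rho$ is within $2\vartheta$ of $e$. For a chord $ab$ avoiding $x$, compare it with $xa$, where $a$ is not exceptional. For a chord $xa$ with $a$ exceptional, compare it with $xb$ for another $b\in O$.

*Step 2: $v$ and $p$ are isolated.* They cannot both have twins, since the twins would form a chord of $O$ within $\arcsin(2\rho)$ of $vp$. Suppose that $v$ has a twin $\tilde v$ and that $p$ is isolated. Take two further points $y,y'$ of $\tilde S$. The lines $vy$ and $\tilde vy'$ are within $2\vartheta+\arcsin\rho$ of $e$. The lines $pv$ and $p\tilde v$ are at least $\pi/6-\arcsin\rho$ from $e$. So $pvy$ and $p\tilde vy'$ are bent, contrary to (∗). The other case is symmetric.

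*Step 3: every triangle $vpy$, $y\in O$, is bent.* Let $T\subset O$ be the set where this fails. For $y\in T$ we have $\angle(vy,vp)<\vartheta$. Hence $vyy'$ is bent for every $y'\in O$ other than $y$ and its twin.

If $T=O$, two disjoint pairs of non-twins in $O$ contradict (∗). If $y\in T$ and $y''\in O\setminus T$, choose $y'\in O$ different from $y$, $y''$ and the twin of $y$. Then $vyy'$ and $vpy''$ contradict (∗). So $T$ is empty.

*Step 4: the two triangles.* Let $y_1y_2$ be a diameter of $O$, of length $D\ge1$. Its line makes an angle at least $\pi/6-2\vartheta$ with $vp$. So one of $v,p$, say $v$, is at distance at least $|v-p|/5$ from that line. The triangles $vy_1y_2$ and $vpy_3$, for any other $y_3\in O$, prove the first assertion.

Now assume the condition on the means. The mean of $\tilde S$ lies in the convex hull of $O$. The mean of $S$ is $tb+(1-t)c$, with $t\ge2w_0$, $b$ on the segment $vp$, and $c$ in that hull. Thus $t|b-c|\le1+D$, so $|b-c|\le D/w_0$. Every side of $vy_1y_2$ is then at most $|v-p|+2D/w_0\le3D|v-p|/w_0$. Its width is at least $w_0/15$. ∎

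### S7. Varying gating

We prove case (C), where $m=2C-3$. It suffices to find one permutation $\sigma$ that matches twins at every index where the configuration is paired. At those indices the error is below $\rho\Delta$.

To see that this is enough, fix $\eta>0$ and consider any other index, with an isolated point $x$. By Lemma 2(i), at most one point is at distance $\eta/2$ or more from $x$, since two such points would give a product $\gtrsim\eta^2\Delta^{2C-3}$. If that point were at distance $\eta$ or more, it would be at least $\eta/2$ from all the others, again contradicting Lemma 2(i). So all points are within $\eta$ of $x$, and every matching has error at most $2\eta$.

#### S7.1. Lipschitz coefficients, $C\ge3$

Here $h=\Delta$. The means of $G_u$ and $\tilde G_u$ are within $\Delta$ at every index. Otherwise, by Lipschitz continuity, a linear $f$ would give an integral $\gtrsim\Delta^2$ in (2).

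Suppose that the configuration is not orderly at some index. Lemma 3 gives an isolated point and two triangles of width $\gtrsim\Delta$. Let $\ell_i$ be their longest sides. On an interval of length $\lambda\Delta$ containing that index, the sides of the $i$th triangle are $\lesssim\ell_i$, and $\|W_i\|\gtrsim\Delta\ell_i$. By (4), Lemma 2(ii) applies. Its left side is $\gtrsim h\Delta^{2C-3}$, a contradiction.

The configuration is therefore always orderly, and its canonical matching is the required $\sigma$. ∎

#### S7.2. Arbitrary smoothness, $C\ge6$

When $s>1$, a pair of twins can pass the other curves quickly, and the preceding argument fails. We adapt the interval to the configuration and set such pairs aside.

Let $R(I)\ge\Delta$ be the largest $M_{xy}$ on $I$. For each $u$, put $I_u=[u-T,u+T]\cap[0,1]$, where $T=T(u)$ solves

$$
T^sR(I_u)=\lambda\Delta^2 .
$$

The left side is continuous in $(u,T)$ and strictly increasing in $T$, so $T(u)$ is positive and continuous. With $R=R(I_u)$, we have

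$$h\Delta/R\lesssim|I_u|\le h.$$

By (4), differences of norm $\gtrsim\Delta$ and exterior products of norm $\gtrsim\Delta^2$ are regular on $I_u$.

Call two curves a *locked pair* if they are twins throughout $I_u$, and call the other curves *free*. A free curve $x$ has $M_{xy}\ge\rho\Delta$ for all $y\neq x$. A curve that is isolated somewhere in $I_u$ is free.

If no curve is free, delete nothing. Otherwise there are at least two free curves. Let $r\ge\rho\Delta$ be their diameter in the distance $M$, and fix one of them, $x_0$. Call a locked pair $(o,\tilde o)$ *far* if $M_{x_0o}\ge10r/\kappa$. Delete the two far pairs with the largest $M_{x_0o}$, or all far pairs if there are fewer than two. Call what is left the *remainder*.

**Step 1: the remainder is orderly throughout $I_u$.**

Suppose not. Lemma 3 gives curves $x,p_1,q_1,p_2,q_2$ in the remainder, with $x$ free. In this step, measure $M$, $R$ and $r$ in units of $\Delta$. Put $B=M_{p_1q_1}M_{p_2q_2}$. Lemma 2(ii) gives

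$$
\prod_{y\in\mathcal N}M_{xy}=o(RB),\tag{7}
$$

where $\mathcal N$ includes the deleted curves and each factor is at least $\rho$.

Suppose that two pairs were deleted, at distances $R_1\ge R_2$ from $x_0$. Then $R\lesssim R_1$ and $B\lesssim R_2^2$. The product in (7) is $\gtrsim R_1^2R_2^2$, a contradiction.

So $j\in\{0,1\}$ pairs were deleted, and the remainder has diameter $\lesssim r$. If $j=0$, then $R\lesssim r$. If $j=1$, the two deleted curves are at distance of order $R\ge r$ from every free curve. Let $\mathcal N_0$ consist of the $2C-5-2j$ members of $\mathcal N$ in the remainder. In both cases, (7) gives

$$
\Pi:=\prod_{y\in\mathcal N_0}M_{xy}=o(r^{1-2j}B)=o(r^{3-2j}).\tag{8}
$$

Since $r\ge\rho$, at most $2-2j$ members of $\mathcal N_0$ have $M_{xy}\ge r/4$. Hence at least $2C-7$ have $M_{xy}<r/4$.

Let $y_0$ be the member of $\mathcal N_0$ closest to $x$, and choose a free curve $z$ with $M_{xz}\ge r/2$. Apply Lemma 1 to the differences $z-y$. Let $f_u$ be the product of the factors (5), now directed toward $z$, over the $2C-3$ curves other than $x,y_0,z$. It vanishes at all curves except these three.

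*Value at $z$.* At least $2C-8\ge4$ factors come from curves within $r/4$ of $x$, and each of these is $\gtrsim r$. The factors from $\{p_i,q_i\}\setminus\{z\}$ contribute $\gtrsim M_{p_iq_i}$, by the triangle inequality. All other factors are $\gtrsim1$, because $z$ is free. So, on $J$,

$$
f_u(z)\gtrsim\Delta^{2C-3}R^{2j}r^4B .
$$

*Values at $x$ and $y_0$.* A factor from $y\in\mathcal N_0$ has absolute value at most $2M_{xy}$, and a factor from $p_i$ or $q_i$ is $\lesssim r$. Either $z$ is one of those four points, or $z\in\mathcal N_0$ and the factor $M_{xz}\ge r/2$ of $\Pi$ is absent. In both cases, by (8),

$$
|f_u(x)|+|f_u(y_0)|\lesssim\Delta^{2C-3}R^{2j}r^3\Pi=o(\Delta^{2C-3}R^{2j}r^4B).
$$

The term at $z$ therefore dominates. As $R^{2j}r^4B\gtrsim R$, the quantity $\nu_u(f_u)$ has a fixed sign and size $\gtrsim R\Delta^{2C-3}$ on $J$. Since $|J|\gtrsim h/R$, this contradicts (2).

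**Step 2: the local matchings agree.**

Return to the original units. Let $\sigma_u$ be the canonical matching of the remainder, which is constant on $I_u$, extended by matching the two members of each deleted pair. For $u'$ near $u$, the interval $I'=I_u\cap I_{u'}$ covers at least half of each of $I_u$ and $I_{u'}$.

Let $(o,\tilde o)$ be deleted for $u$ but not for $u'$. Twins are unique, so both curves lie in the remainder for $u'$. We claim that $\sigma_{u'}$ matches them.

With $x_0$ and $r$ referring to $I_u$, Lemma 1 gives $t\in I'$ with $|o(t)-x_0(t)|\ge10r$. If the remainder for $u'$ is paired at $t$, the claim is immediate.

Otherwise it is aligned along some line $e$ and has isolated points, equally many from each parameter. These points are free on $I_u$. They are therefore within $r$ of $x_0(t)$ and of one another.

Let $y$ be one of them. One of $o,\tilde o$ belongs to the same parameter as $y$ and is at least $8r$ away from it. Its projection on $e$ is thus more than $6r$ from that of $y$. Consequently, all isolated points project to the same side of both $o$ and $\tilde o$. Each other pair of twins also projects to one side of both. So $o$ and $\tilde o$ have equal ranks, which proves the claim.

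By symmetry, $\sigma_u$ and $\sigma_{u'}$ both match every pair deleted for either index. On the other curves, both equal the canonical matching at any point of $I'$. Hence $\sigma_u$ is locally constant, and equals a single permutation $\sigma$ on $[0,1]$.

Wherever the full configuration is paired, so is the remainder, and $\sigma$ matches twins. This completes the proof of Proposition 2. ∎

## References

Aragam, B. and Yang, R. (2023). Uniform consistency in nonparametric mixture models. *Annals of Statistics*, 51, 362–390.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 29, 1–65.

Eisenbud, D., Green, M. and Harris, J. (1996). Cayley–Bacharach theorems and conjectures. *Bulletin of the American Mathematical Society*, 33, 295–324.

Gautschi, W. (2004). *Orthogonal Polynomials: Computation and Approximation*. Oxford University Press.

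Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2844–2870.

Huang, M., Li, R. and Wang, S. (2013). Nonparametric mixture of regression models. *Journal of the American Statistical Association*, 108, 929–941.

Liu, P. and Ammari, H. (2022). Dynamic super-resolution in particle tracking problems. arXiv:2204.04092.

Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026). When does sparse routing help? The geometry of expert separation in mixture of experts. arXiv:2611.01602.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 1981–2007.

Zhao, Q., Greenwood, C. M. T. and Zhang, Q. (2026). Varying-coefficient mixture of experts model for dynamic heterogeneous populations: application to mouse cortical development. arXiv:2601.01699.
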